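# Locally flat classifiers are linear: the critical $\ell_p$ radius

Claude

*Autonomous unpublished manuscript*

## Abstract

Franceschi, Fawzi and Fawzi (2018) extend their bounds on robustness to random noise from linear classifiers to classifiers whose decision boundary is locally approximately flat. We determine how much generality this adds. For every $p\in[1,\infty]$ we find, up to logarithmic factors, a critical radius $d^{a(p)}$. If the data are a 1-Lipschitz image of a Gaussian, any classifier agrees with one linear classifier at nearly all data points where it is flat on a larger $\ell_p$ ball. Just below this radius, there are classifiers that are flat at nearly every point and asymptotically uncorrelated with all linear classifiers. The exponent changes regime at $p=2$ and $p=4$. For every finite $p$, the radius required by the robustness bounds is above the critical one.

## 1 Introduction

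Classifiers of high-dimensional data tolerate random noise much better than adversarial perturbations. For linear classifiers the gap can be computed, and it is typically of order $\sqrt d$. To reach nonlinear classifiers, Franceschi et al. (2018) introduced the *Locally Approximately Flat* (LAF) model: inside an $\ell_p$ ball around a data point, the decision boundary lies between two parallel hyperplanes. The model requires no smoothness and lets the hyperplanes vary with the point, so it appears far more general than linearity. This paper finds the radius at which that generality disappears.

The answer is $d^{a(p)}$, where
$$
a(p)=\begin{cases}\dfrac1p-\dfrac{p}{6p-4}, & 1\le p\le 2,\\[2mm] \dfrac1p-\dfrac14, & 2\le p\le 4,\\[2mm] 0, & 4\le p\le\infty.\end{cases}
$$
We make three contributions.

- Above this radius, every classifier agrees with a single linear classifier on its LAF points, outside an exponentially small set. Nothing is assumed about the margins or about how many points are LAF.
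- For every $p$, we construct classifiers showing that $a(p)$ cannot be lowered. For $1<p<2$, they stay flat on polynomially larger balls than quadratic forms do.
- For Gaussian data, we treat radii proportional to the margin, which is the hypothesis used by Franceschi et al. For $p<\infty$, their nonlinear theorem applies only where the classifier coincides with one linear classifier, up to a vanishing fraction of the data.

**Related work.** Fawzi et al. (2016) proved the $\sqrt d$ gap under a curvature bound, which the LAF model replaces. Ford et al. (2019) give experimental support for a local half-space picture. Moosavi-Dezfooli et al. (2017) and Dohmatob et al. (2022) derive universal perturbations from local flatness together with a separate assumption that the normals are aligned. Proposition 1 shows that flatness on large enough balls already aligns them. Our data model is taken from Fawzi et al. (2018).

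The closest mathematical results concern smooth functions. A function of a Gaussian vector is close to affine if its Hessian has small Hilbert–Schmidt norm; see Chatterjee (2009) and Bobkov et al. (2017) for second-order principles of this kind. This suggests $a(2)=1/4$. The inequality of Hardy and Littlewood (1934) for bilinear forms on $\ell_4$ suggests a transition at $p=4$. These results do not apply to LAF classifiers, which have no Hessian and are constrained only near some points. For $1<p<2$, the Hessian also predicts the wrong exponent. We know of no earlier bound on the scope of the LAF model.

**Outline.** Section 2 fixes the setting. Section 3 determines the critical radius, and Section 4 applies it to the robustness bounds. The appendices contain the proofs and the multi-class case.

## 2 Definitions and notations

Let $d\ge2$ and let $f:\mathbb R^d\to\mathbb R$ be Borel. The label is $g(x)=1$ if $f(x)>0$, and $g(x)=-1$ otherwise. A classifier is *linear* if it is constant or its classes are complementary half-spaces. We write $p'$ for the conjugate exponent of $p$, and $r_p^*(x)$ for a smallest adversarial perturbation in $\ell_p$. The letters $c,C,C_1,C_2$ denote positive universal constants, and $a=a(p)$.

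**Definition 1** (Franceschi et al., 2018). Let $0\le\gamma<1$. Let $x^*$ be an $\ell_p$-closest point to $x$ on the decision boundary, and let $\mathcal T\not\ni x$ be a hyperplane through $x^*$ (the tangent hyperplane in the smooth case). Let $\lambda$ be the affine function with $\lambda=0$ on $\mathcal T$ and $\lambda(x)=1$. Then $f$ is *$(\gamma,\eta)$-LAF at $x$* if, in the $\ell_p$ ball of radius $\eta$ around $x$, the label is $g(x)$ where $\lambda>\gamma$ and $-g(x)$ where $\lambda<-\gamma$.

Let $n(x)$ be the normal to $\mathcal T$ that points to the class $+1$ and has $\|n(x)\|_{p'}=1$. Let $r(x)>0$ be the $\ell_p$ distance from $x$ to $\mathcal T$. The Euclidean distance is then $\rho(x)=r(x)/\|n(x)\|_2$. With $\lambda_x(y)=\langle n(x),y-x\rangle+g(x)r(x)$, the definition gives
$$
\|y-x\|_p<\eta\ \text{ and }\ |\lambda_x(y)|>\gamma r(x)\quad\Longrightarrow\quad g(y)=\operatorname{sign}\lambda_x(y). \tag{1}
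$$
Our linearity results use only (1). For each label, (1) is a closed condition on $(x,n,r)$, so we may take the sets of such points and the maps $n,r$ to be Borel.

A distribution $\mu$ is *Lipschitz generated* if it is the law of $\Phi(Z)$, where $Z$ is a standard Gaussian vector of any dimension and $\Phi$ is 1-Lipschitz for the Euclidean norms. Examples are Gaussians with covariance at most $I$ and the uniform law on $[0,1]^d$. The support may have low dimension. For a $\sigma$-Lipschitz generator, replace $\eta$ by $\eta/\sigma$ in Theorem 1.

## 3 The critical radius of the LAF model

### 3.1 Linearity above the critical radius

**Theorem 1.** *Let $p\in[1,\infty]$ and let $\mu$ be Lipschitz generated. If $f$ is $(\gamma,\eta)$-LAF at every point of a set $S$, there is a linear classifier $g_{\rm lin}$ with*
$$
\mu\{x\in S: g(x)\ne g_{\rm lin}(x)\}\le 8d\,\exp\left(-\frac{c(1-\gamma)\eta}{d^{a(p)}}\right).
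$$

A radius $Cd^{a}\ln d/(1-\gamma)$ makes the right side at most $1/d$. So if a classifier is more accurate than every linear classifier by ten percentage points, it fails to be LAF at that radius on a fraction at least $0.1-1/d$ of the data.

The theorem follows from the existence of a common normal.

**Proposition 1.** *Let $\mu$ be Lipschitz generated, $0<\delta\le1/8$ and $L=\ln(d/\delta)$. Suppose (1) holds on $S$ with $\eta\ge48Ld^a$. There are a vector $\bar n$ and a set $S'\subset S$ with $\mu(S\setminus S')\le4\delta$ such that*
$$
\|n(x)-\bar n\|_2\le C_1\sqrt L\,d^a\,\frac{r(x)}{\eta}\qquad\text{for all }x\in S'.
$$

This is not a matter of one ball containing the data. For Gaussian data and $p=2$, the balls have radius about $d^{1/4}$, whereas two data points are about $\sqrt{2d}$ apart.

### 3.2 Nonlinear classifiers below the critical radius

**Theorem 2.** *Fix $p\in[1,\infty]$ and $\gamma\in(0,1)$. Let $X\sim\mathcal N(0,I_d)$ and $\eta=d^{a(p)}/\ln d$. There are smooth functions $f=f_d$ such that, as $d\to\infty$:*

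1. *With probability $1-o(1)$, $f$ is $(\gamma,\eta)$-LAF at $X$ for the tangent hyperplane, and*
$$\rho(X)\le\ln^2d,\qquad \eta\ge d^{1/4}(\ln d)^{-3}\,\|r_p^*(X)\|_p.$$
2. *Uniformly over linear classifiers, $\mathbb P\{g(X)\neq g_{\rm lin}(X)\}=\frac12+o(1)$.*

The last inequality in item 1 shows that the flatness is not vacuous: the ball reaches far across the decision boundary.

For $p\ge2$ the examples are quadrics. For $p<2$, a quadratic form of unit Hilbert–Schmidt norm has norm at least $d^{-1/p}$ on $\ell_p\times\ell_p$, so it departs from its tangent by radius $d^{1/(2p)}$. When $1<p<2$ this is below the critical radius; for instance $a(3/2)=11/30>1/3$. We reach $a(p)$ by clipping the inputs of a random bilinear form at a suitable power of $d$.

## 4 Scope of the robustness bounds under the LAF model

Theorem 3 of Franceschi et al. assumes that $f$ is $(\gamma,\eta)$-LAF at $x$ with
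$$
\eta\ge(1+\gamma)\zeta_2(\varepsilon)\,d^{1/p}\frac{\|\nabla f(x^*)\|_{p'}}{\|\nabla f(x^*)\|_2}\|r_p^*(x)\|_p\ \ge\ c\,d^{1/p}\rho(x). \tag{2}
$$
This radius shrinks with the margin, so a classifier with tiny margins could escape Theorem 1. On Gaussian data this does not happen, because flat points with small margins are rare. Let $b(p)=\frac1p-\frac14$ for $p\le2$ and $b(p)=\frac1{2p}$ for $p\ge2$. Then $b(p)\ge a(p)$, with equality at $p=2$.

**Theorem 3.** *Let $\mu=\mathcal N(0,I_d)$ and $K\ge2$. Suppose $f$ is $(\gamma,\kappa\rho(x))$-LAF at every $x\in S$. Put*
$$\mathcal E=\inf_{g_{\rm lin}}\mu\{x\in S:g(x)\ne g_{\rm lin}(x)\}.$$

1. *If $\kappa\ge Kd^{a(p)}$ and $\rho\ge\rho_0$ on $S$, where $0<\rho_0\le\frac12$, then $\mathcal E\le\dfrac{C\ln(dK)\ln(1/\rho_0)}{(1-\gamma)K}$.*
2. *If $\kappa\ge Kd^{b(p)}$, then $\mathcal E\le\dfrac{C\ln(dK)}{(1-\gamma)K}$, whatever the margins.*

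Theorem 2 gives $\mathcal E=\frac12-o(1)$ with $\kappa=d^{a(p)}/\ln^3d$. Thus $a(p)$ is also the critical exponent for $\kappa$, provided the margins are at least $\exp(-d^{o(1)})$. For $p=2$ this proviso is unnecessary. Taking $K=cd^{1/p-b(p)}$ in item 2 gives the following.

**Corollary 1.** *For any classifier on standard Gaussian data and any $\gamma<1$, one linear classifier agrees with it at all points where it is $(\gamma,\eta)$-LAF with $\eta$ as in (2), except for a set of measure at most*
$$
\frac{C\ln d}{1-\gamma}\;d^{-1/(2\max(p,2))}.
$$

Theorem 4 of Franceschi et al. treats Gaussian noise with covariance $\Sigma$ of trace one. Its hypothesis implies flatness for $p=2$ with $\kappa\ge\|\Sigma\|_{\rm op}^{-1/2}$. The same conclusion therefore holds there, with exceptional measure $Cd^{1/4}\|\Sigma\|_{\rm op}^{1/2}\ln d/(1-\gamma)$. For white noise this is of order $d^{-1/4}\ln d$.

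## 5 Conclusion

The LAF model allows classifiers uncorrelated with every half-space below the radius $d^{a(p)}$, and forces linearity above it. On Gaussian data, for finite $p$, the radius in (2) would have to shrink by a power of $d$ before the hypothesis could hold at most points of a classifier that is far from linear.

Three limits remain. The thresholds match only up to logarithmic factors. We make no claim about the Lipschitz constant needed to generate natural images. Finally, Franceschi et al. remark that flatness need only hold with high probability over the noise. Our theorems do not cover that weaker condition, and they show that some such weakening is needed.

## A Preliminary Results

Put $D=d^{\max(1/p-1/2,\,0)}$. Then $\|u\|_p\le D\|u\|_2$, $\|u\|_2\le D\|u\|_{p'}$ and $D\le d^a$. Gaussian concentration (Maurey, 1991) passes to Lipschitz generated measures in the form
$$
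\mu(A)\mu(B)\le\exp\left(-\operatorname{dist}_2(A,B)^2/4\right). \tag{3}
$$
In particular, if $L=\ln(d/\delta)$, two sets of measure at least $\delta$ contain points at Euclidean distance less than $3\sqrt L$.

**Lemma 1.** *Suppose (1) holds at $x$ and $y$, with $\|x-y\|_p\le\eta/4$. Let $R=r(x)+r(y)$. Then $\|n(x)-n(y)\|_{p'}\le24R/\eta$. If $R<\eta/12$, then also $|\lambda_x(y)|\le2R$.*

*Proof.* The first claim is trivial unless $R<\eta/12$, so assume this. Choose $e$ with $\|e\|_p=\langle n(y),e\rangle=1$. By (1) at $y$, the points $y$ and $y-2g(y)r(y)e$ have opposite labels. Both are within $\eta$ of $x$, so $\lambda_x\ge-r(x)$ at one and $\lambda_x\le r(x)$ at the other. The two values differ by at most $2r(y)$, hence $|\lambda_x(y)|\le2R$.

Let $\|u\|_p\le\eta/2$. If $\langle n(x),u\rangle>3R$ then $g(y+u)=1$, and if $\langle n(y),u\rangle<-3R$ then $g(y+u)=-1$. These cannot both occur, so
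$$
\max_{\|u\|_p\le\eta/2}\ \min_{t\in[0,1]}\langle tn(x)-(1-t)n(y),u\rangle\le3R.
$$
By the minimax theorem, some $v=tn(x)-(1-t)n(y)$ has $\|v\|_{p'}\le6R/\eta$. The triangle inequality gives $|2t-1|\le\|v\|_{p'}$. The claim follows from $n(x)-n(y)=2v+(1-2t)(n(x)+n(y))$. ∎

The next lemma is the source of the exponent $a(p)$.

**Lemma 2.** *Let $\mu$ be Lipschitz generated, $0<\delta\le1/8$, $L=\ln(d/\delta)$ and $\xi\ge4Ld^a$. Let $U$ be the open $\xi$-neighborhood in $\ell_p$ of a set of measure at least $\delta$. Let $N:U\to\mathbb R^d$ be Borel, with $\|N(x)-N(y)\|_{p'}\le1$ whenever $\|x-y\|_p\le\xi$. Then for some $\bar n$,*
$$
\mu\{x\in U:\|N(x)-\bar n\|_2\le C\sqrt L\,d^a\}\ge1-3\delta.
$$

*Proof. Step 1: a crude bound.* Let $\epsilon=\exp(-\xi^2/4D^2)\le e^{-4L^2}$. By (3), $\mu(U^c)\le\epsilon/\delta\le1/2$. Subtract from each coordinate $N_i$ a median under $\mu(\cdot\mid U)$. The set $\{N_i\le0\}$ has measure at least $1/4$ and is at $\ell_p$ distance at least $\xi$ from $\{N_i>1\}$. So $\mu\{N_i>1\}\le4\epsilon$, and likewise $\mu\{N_i<-1\}\le4\epsilon$. Hence $U'=\{x\in U:\|N(x)\|_\infty\le1\}$ satisfies
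$$
1-\mu(U')\le(1/\delta+8d)\epsilon\le e^{-L^2}\le\min(\delta,d^{-L}).
$$

*Step 2: Lipschitz approximation.* We use a variant of McShane's extension formula. For $\|\theta\|_p\le1$, the function $N_\theta=\langle\theta,N\rangle$ maps $U'$ into $[-d,d]$. Define
$$
\psi_\theta(x)=\inf_{y\in U'}\Big\{N_\theta(y)+\frac4\xi\|x-y\|_p+\frac{8d}\xi\big(\|x-y\|_p-\xi/2\big)_+\Big\}.
$$
This function is $12d/\xi$-Lipschitz on $(\mathbb R^d,\ell_p)$. For $x\in U'$, the expression in braces:

- equals $N_\theta(x)$ at $y=x$;
- is at least $N_\theta(x)-1$ if $\|x-y\|_p<3\xi/8$;
- is at least $N_\theta(x)+\frac12$ otherwise, by the hypothesis up to distance $\xi$ and by the last term beyond it.

Thus $N_\theta-1\le\psi_\theta\le N_\theta$ on $U'$. Near $x\in U'$, the infimum can be restricted to $\|y-x\|_p<3\xi/8$, where the last term vanishes. So $\psi_\theta$ is $4/\xi$-Lipschitz near every point of $U'$.

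*Step 3: the $k$ largest coordinates.* Let $\Theta_k$ consist of the vectors with $k$ entries equal to $\pm k^{-1/p}$ and all others zero. Then $\ln|\Theta_k|\le k\ln(2d)\le kL$. Let $X=\Phi(Z)$ and $X'=\Phi(Z')$ be independent, and write $[Y]=(\mathbb E|Y|^L)^{1/L}$.

We apply the rotation argument of Maurey and Pisier (Pisier, 1986). At each $t\in[0,\pi/2]$, the position and velocity of the path $Z\cos t+Z'\sin t$ have the joint law of $(Z,Z')$. Integrating along the path and using Minkowski's inequality,
$$
\Big[\max_{\theta\in\Theta_k}|\psi_\theta(X)-\psi_\theta(X')|\Big]\le\frac\pi2\Big[\max_{\theta\in\Theta_k}|\langle\nabla(\psi_\theta\circ\Phi)(Z),Z'\rangle|\Big]. \tag{4}
$$
Put $s(z)=4/\xi$ if $\Phi(z)\in U'$, and $s(z)=12d/\xi$ otherwise. By Step 1, $[s(Z)]\le16/\xi$. By Step 2, for almost every $z$ and all $e$,
$$|\langle\nabla(\psi_\theta\circ\Phi)(z),e\rangle|\le s(z)\|\Phi'(z)e\|_p.$$
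Condition on $Z=z$. By Hahn–Banach, the inner products in (4) equal $s(z)\langle v_\theta,W\rangle$ for some vectors with $\|v_\theta\|_{p'}\le1$. Here $W=\Phi'(z)Z'$ is Gaussian with covariance at most $I$.

Any $J$ centered Gaussian variables $Y_j$ of variance at most $\sigma^2$ satisfy $[\max_j|Y_j|]\le C\sigma\sqrt{L+\ln J}$. We deduce
$$
\Big[\max_{\theta\in\Theta_k}|\langle v_\theta,W\rangle|\Big]\le C\sqrt L\,\omega_k,\qquad \omega_k=\begin{cases}D\sqrt k,&p<2,\\ k^{1/p},&p\ge2.\end{cases}
$$
For $p<2$ this follows from $\|v_\theta\|_2\le D$. For $p\ge2$, split $v_\theta=v'+v''$, where $v'$ holds the $k$ coordinates of largest modulus. Then $|\langle v',W\rangle|\le k^{1/p}\|W\|_\infty$ and $\|v''\|_2^2\le\|v''\|_\infty^{2-p'}\le k^{2/p-1}$. Each part contributes at most $C\sqrt L\,k^{1/p}$.

So (4) is at most $C\sqrt L\,\omega_k/\xi\le C\omega_kd^{-a}$. By Markov's inequality, the maximum on its left exceeds $e$ times this bound with probability at most $e^{-L}=\delta/d$.

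Let $\Delta_1\ge\dots\ge\Delta_d$ be the moduli of the coordinates of $N(X)-N(X')$. With probability at least $1-3\delta$, both points lie in $U'$ and, for every $k$,
$$
k^{1-1/p}\Delta_k\le\max_{\theta\in\Theta_k}\big(N_\theta(X)-N_\theta(X')\big)\le1+C\omega_kd^{-a}. \tag{5}
$$

*Step 4: summation.* We claim that (5) implies $\Delta_k\le Cd^a/\sqrt k$ for all $k$. For $p\ge2$, this follows from $k^{1/p-1/2}\le1$ and $k^{2/p-1/2}\le d^{2a}$.

For $p<2$, let $k_0=\lceil d^{2a}/D^2\rceil=\lceil d^{(2p-2)/(3p-2)}\rceil\le d$. The right side of (5) is at most $C$ for $k\le k_0$. Since $\Delta_k$ is nonincreasing, $\Delta_k\le C\min(k,k_0)^{1/p-1}$ for all $k$. The quantity $\sqrt k\min(k,k_0)^{1/p-1}$ increases with $k$, so
$$
\sqrt k\,\Delta_k\le C\sqrt d\,k_0^{1/p-1}\le Cd^{\frac12-(1-\frac1p)\frac{2p-2}{3p-2}}=Cd^a.
$$
This proves the claim.

Summing squares gives $\|N(X)-N(X')\|_2\le Cd^a\sqrt{1+\ln d}$. By Fubini's theorem, some value $x'$ of $X'$ retains probability at least $1-3\delta$. Take $\bar n=N(x')$. ∎

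## B Linearity Above the Critical Radius

### B.1 Common Normal

*Proof of Proposition 1.* If $\mu(S)\le\delta$, take $S'=\emptyset$. Otherwise let $r_0>0$ be the least number for which $A=\{x\in S:r(x)\le r_0\}$ has measure at least $\delta$. Then $\mu\{x\in S:r(x)<r_0\}\le\delta$.

Let $U$ be the open $\ell_p$ neighborhood of $A$ of radius $\xi=\eta/12$. Using a countable dense subset of $A$, choose a Borel map $\Pi:U\to A$ with $\|\Pi(x)-x\|_p<\xi$. If $\|x-y\|_p\le\xi$, then $\|\Pi(x)-\Pi(y)\|_p\le\eta/4$. By Lemma 1, the map $N=n\circ\Pi$ then satisfies $\|N(x)-N(y)\|_{p'}\le48r_0/\eta$.

Apply Lemma 2 to a multiple of $N$. Outside a set of measure $3\delta$, we have $x\in U$ and $\|N(x)-\bar n\|_2\le C\sqrt L\,d^ar_0/\eta$. Let $S'$ consist of those points that lie in $S$ and have $r(x)\ge r_0$. For them, Lemma 1 also gives $\|n(x)-N(x)\|_2\le48Dr(x)/\eta$. Add the two bounds and use $D\le d^a$. ∎

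### B.2 Main Theorem

*Proof of Theorem 1.* Take $c=\min(1/48,1/(4C_1))$, $L=c(1-\gamma)\eta/d^a$ and $\delta=de^{-L}$. We may assume $\delta\le1/8$. Take $\bar n$ and $S'$ from Proposition 1, and split $S'$ into $S_+$ and $S_-$ by label.

Suppose $x\in S_+$, $y\in S_-$ and $\|x-y\|_2<3\sqrt L$. Then $\|x-y\|_p<\eta$, so (1) gives $\lambda_x(y)\le\gamma r(x)$. That is, $\langle n(x),x-y\rangle\ge(1-\gamma)r(x)$. Therefore
$$
\langle\bar n,x-y\rangle\ge r(x)\big(1-\gamma-3C_1Ld^a/\eta\big)>0. \tag{6}
$$

If $\mu(S_+)\le\delta$, take $g_{\rm lin}=-1$. Otherwise let $h$ be the least number with $\mu\{x\in S_+:\langle\bar n,x\rangle\le h\}\ge\delta$. The set $\{y\in S_-:\langle\bar n,y\rangle\ge h\}$ has measure less than $\delta$, since otherwise (3) would give a pair contradicting (6). By minimality, $\{x\in S_+:\langle\bar n,x\rangle<h\}$ has measure at most $\delta$. The classifier equal to $1$ exactly on $\{\langle\bar n,x\rangle\ge h\}$ thus disagrees with $g$ on a part of $S$ of measure at most $6\delta$. ∎

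## C Nonlinear Classifiers Below the Critical Radius

**Lemma 3.** *Let $f$ be smooth, and let $x^*$ be an $\ell_p$-closest zero of $f$ to $x$, with $\|x^*-x\|_p\le\eta$. Suppose $8\tau<\gamma|f(x)|$ and*
$$
\sup_{\|u\|_p\le\eta}|f(x+u)-f(x)-\langle\nabla f(x),u\rangle|\le\tau,\qquad\eta\,\|\nabla f(x^*)-\nabla f(x)\|_{p'}\le\tau. \tag{7}
$$
*Then $f$ is $(\gamma,\eta)$-LAF at $x$ for the tangent hyperplane at $x^*$.*

*Proof.* Let $\lambda(y)=\langle\nabla f(x^*),y-x^*\rangle$. On the ball, $f(y)$ is within $2\tau$ of $\langle\nabla f(x),y-x^*\rangle$, which is within $2\tau$ of $\lambda(y)$. Hence $\gamma|\lambda(x)|\ge\gamma|f(x)|-4\tau>4\tau$. So $\nabla f(x^*)\ne0$, and $f$ has the sign of $\lambda$ at all points of the ball where $|\lambda|\ge\gamma|\lambda(x)|$. ∎

*Proof of Theorem 2.* We take
$$f(x)=Q(x)+\langle w,x\rangle/\ln d,$$
where $Q$ depends only on the first $\lfloor d/2\rfloor$ coordinates. For $p<2$, let $w=e_d$. For $p\ge2$, let $w$ be a Euclidean unit vector that is constant on the remaining coordinates and zero elsewhere.

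The functions $Q$ chosen below have the following property. With probability $1-o(1)$,
$$
Q(X)=q(X):=\langle X,BX\rangle-\operatorname{Tr}B,\qquad\text{where }B=B^T,\quad 2\|B\|_{\rm HS}^2\to1,\quad\|B\|_{\rm op}\to0. \tag{8}
$$
Diagonalizing $B$, the central limit theorem shows that $q(X)$ and $f(X)$ converge in law to $\mathcal N(0,1)$.

*Distance from linear classifiers.* Fix a Euclidean unit vector $\theta$ and put $X'=X-\langle\theta,X\rangle\theta$. Expanding $q$ gives $\mathbb E|q(X)-q(X')|\le3\|B\|_{\rm op}$. So $g(X)=\operatorname{sign}q(X')$ with probability $1-o(1)$, uniformly in $\theta$. This sign is asymptotically unbiased and independent of $\langle\theta,X\rangle$, which proves item 2.

*Margins.* Let $D'=d^{\max(1/2-1/p,\,0)}$, so that $\|w\|_{p'}\ge D'/2$. With probability $1-o(1)$ we have $|f(X)|\le\frac12\ln d$. Moving only the coordinates in the support of $w$ then reaches a zero of $f$, and shows that
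$$\|X^*-X\|_p\le(\ln^2d)/D'.$$
Since $\rho\le D'r$ and $d^aD'\ge d^{1/4}$, both inequalities of item 1 follow. By Lemma 3, it remains to choose $Q$ satisfying (8) such that (7) holds with $\tau=o(1)$, with probability $1-o(1)$.

*The case $p\ge2$.* Let $k=\lfloor d/2\rfloor$ if $p\le4$, and $k=\lceil\ln d\rceil$ if $p>4$. Put
$$Q(x)=(2k)^{-1/2}\sum_{i\le k}(x_i^2-1).$$
Then (8) is clear. On $\mathbb R^k$ we have $\|u\|_2^2\le k^{1-2/p}\|u\|_p^2$ and $\|u\|_{p'}\le k^{1-2/p}\|u\|_p$. So (7) holds with $\tau=2k^{1/2-2/p}\eta^2=o(1)$.

*The case $p<2$.* Let $m=\lfloor d/4\rfloor$ and $M=d^\beta$, where $\beta=\frac{2-p}{6p-4}>0$. The exponents satisfy
$$
pa+(1-p)\beta=\tfrac12,\qquad\big(1+\tfrac p2\big)a+\big(1-\tfrac p2\big)\beta=\tfrac1p. \tag{9}
$$
Let $\chi$ be smooth, nondecreasing and 1-Lipschitz, with $\chi(t)=t$ on $[-M,M]$ and $|\chi|\le2M$. It acts on vectors coordinatewise. Writing $y,z\in\mathbb R^m$ for the first two blocks of $x$, put
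$$
Q(x)=\frac1m\langle\chi(y),\Gamma\chi(z)\rangle .
$$

To choose the matrix $\Gamma$, we use Chevet's inequality (Chevet, 1978). For a compact set $\mathcal K\subset\mathbb R^m$, a standard Gaussian matrix $\Gamma$ and a standard Gaussian vector $G$,
$$
\mathbb E\max_{v,v'\in\mathcal K}\langle v,\Gamma v'\rangle\le C\max_{v\in\mathcal K}\|v\|_2\cdot\mathbb E\max_{v\in\mathcal K}\langle v,G\rangle.
$$
Apply it to the unit balls of $\ell_2$ and $\ell_p$, and to $\mathcal K=\{v:\|v\|_p\le\eta,\ \|v\|_\infty\le3M\}$. The last set has Euclidean radius at most $\eta^{p/2}(3M)^{1-p/2}$, and $\mathbb E\|G\|_{p'}\le Cd^{1/p'}\sqrt{\ln d}$. By Markov's inequality and the law of large numbers, we can fix $\Gamma$ with
$$
\|\Gamma\|_{\rm HS}/m\to1,\qquad\|\Gamma\|_{\rm op}\le C\sqrt d,\qquad\|\Gamma\|_{p\to p'}\le Cd^{1/p'}\sqrt{\ln d},
$$
$$
\max_{v,v'\in\mathcal K}|\langle v,\Gamma v'\rangle|\le C\eta^{1+p/2}M^{1-p/2}d^{1/p'}\sqrt{\ln d}.
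$$
With probability $1-o(1)$, the point $x=X$ satisfies $\|x\|_\infty\le M/2$, which gives (8). The rows and columns of $\Gamma$ have length at most $C\sqrt d$. So with probability $1-o(1)$ we also have $\|\nabla Q(x)\|_\infty\le C\sqrt{(\ln d)/d}$.

Let $\|u\|_p\le\eta$ and $v=\chi(x+u)-x$. Each $v_i$ lies between $0$ and $u_i$, and $|v_i|\le3M$, so the blocks $v_y,v_z$ belong to $\mathcal K$. Also $v_i=u_i$ unless $|u_i|>M/2$, whence $\|v-u\|_1\le\eta^p(M/2)^{1-p}$. The remainder in (7) equals
$$\langle\nabla Q(x),v-u\rangle+\frac1m\langle v_y,\Gamma v_z\rangle.$$
By (9), its modulus is at most
$$
C\sqrt{\ln d}\,\Big(\eta^pM^{1-p}d^{-1/2}+\eta^{1+p/2}M^{1-p/2}d^{-1/p}\Big)\le\frac C{\sqrt{\ln d}}.
$$
Finally, $\|x^*-x\|_p\le\ln^2d<M/2$, so no coordinate of $x^*$ is clipped. Since $a\le\frac1p-\frac14$,
$$
\eta\,\|\nabla f(x^*)-\nabla f(x)\|_{p'}\le\frac{2\eta}m\|\Gamma\|_{p\to p'}\ln^2d=o(1).
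$$
This proves (7). ∎

## D Radii Proportional to the Margin

*Proof of Theorem 3.* Put $\delta=1/(4K)$, $L=\ln(d/\delta)$ and
$$t_0=\frac{C_2L}{(1-\gamma)K},$$
with $C_2$ large. We may assume $t_0\le1/80$, and hence $K\ge80$, since otherwise both bounds are trivial. In both items $\kappa\ge Kd^a\ge KD$.

The points with $\rho\ge t_0$ satisfy (1) with radius $\kappa t_0\ge C_2Ld^a/(1-\gamma)$. By Theorem 1, a linear classifier agrees with $g$ on them outside a set of measure $8\delta\le t_0$. The other points of $S$ lie in the sets
$$A_t=\{x\in S:t\le\rho(x)<2t\},\qquad t=t_0/2,\ t_0/4,\dots$$
On $A_t$, condition (1) holds with radius $\kappa t$. It suffices to bound $\sum_t\mu(A_t)$.

### D.1 Proof of Item 1

At most $C\ln(1/\rho_0)$ of these sets are nonempty, so it is enough to show $\mu(A_t)\le Ct_0$. The measure $\mu$ is a mixture of translates of $\mathcal N(0,(t/t_0)^2I)$. After translating and rescaling each component, we must bound the standard Gaussian measure of a set $A$ on which $\rho<2t_0$ and (1) holds with $\eta=\kappa t_0$.

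Proposition 1 gives $A'\subset A$ with $\mu(A\setminus A')\le4\delta$, on which $\|n(x)-\bar n\|_2\le r(x)/(3\sqrt L)$. We may assume $\mu(A')>\delta$. Since $r(x)\le2t_0\|n(x)\|_2$, we get $\bar n\neq0$ and $r(x)\le4t_0\|\bar n\|_2$ on $A'$. Also $r(x)\le2t_0D<\eta/24$.

For $x,y\in A'$ with $\|x-y\|_2<3\sqrt L$, Lemma 1 therefore gives
$$
|\langle\bar n,x-y\rangle|\le|\lambda_x(y)|+2r(x)\le24t_0\|\bar n\|_2.
$$
Let $\theta=\bar n/\|\bar n\|_2$, and let $h$ be least with $\mu\{x\in A':\langle\theta,x\rangle\le h\}\ge\delta$. By (3), the part of $A'$ with $\langle\theta,x\rangle>h+24t_0$ has measure less than $\delta$. So, outside a set of measure $6\delta$, $A$ lies in a slab of width $24t_0$. Hence $\mu(A)\le Ct_0$.

### D.2 Proof of Item 2

There may now be infinitely many scales. We push each $A_t$ away from the boundary in many disjoint ways, each losing little measure.

Fix $t$, and put $\eta=\kappa t$ and $\nu=n/\|n\|_2$. For $x,y\in A_t$ with $\|x-y\|_p\le\eta/4$, Lemma 1 gives
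$$\|n(x)-n(y)\|_2\le\frac{48D}\kappa\big(\|n(x)\|_2+\|n(y)\|_2\big),\qquad\text{so}\qquad\|\nu(x)-\nu(y)\|_2\le\frac{CD}\kappa.$$

*A smooth normal field.* Define $\Pi$ on the $\eta/12$-neighborhood of $A_t$ as in B.1. Let $\zeta=\eta d^{-1/p}/24$. Let $Y$ have independent coordinates with density $\zeta^{-1}\cos^2(\pi u/2\zeta)$ on $[-\zeta,\zeta]$, so that $\|Y\|_p\le\eta/24$. On the open $\eta/24$-neighborhood of $A_t$, put
$$V(y)=\mathbb E\,\nu(\Pi(y-Y)).$$
This map is $C^1$ and $\|V\|_2\le1$. If $\|y-x\|_p<\eta/24$ with $x\in A_t$, the vector being averaged is within $CD/\kappa$ of $\nu(x)$.

The partial derivatives $\sigma_i$ of the log-density of $Y$ are centered and orthogonal, with variance $\pi^2/\zeta^2$. Moreover
$$\partial_iV(y)=\mathbb E\big[\big(\nu(\Pi(y-Y))-\nu(x)\big)\sigma_i(Y)\big].$$
Bessel's inequality and the identity $Dd^{1/p}=d^{2b(p)}$ give
$$
\|V'(y)\|_{\rm HS}\le\frac{CD}{\kappa\zeta}\le\frac C{K^2t}.
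$$

*Pushing along the field.* Let $J=\lfloor1/(40t_0)\rfloor$, and let $s=20jt$ for an integer $j$ with $J<j\le2J$. Then $s\le t/t_0\le\min(1,Kt/C_2)$. For $C_2$ large,
$$
s\|V'\|_{\rm HS}\le\tfrac12,\qquad s\|V-\nu\|_2\le t\ \text{ on }A_t,\qquad3sD<\eta/24. \tag{10}
$$
The maps $T_\pm(x)=x\pm sV(x)$ are injective on $A_t$. Indeed, two points with the same image are at Euclidean distance at most $2s$. By (10), $sV$ is then defined and $\frac12$-Lipschitz on the segment between them, so they coincide.

The squared moduli of the eigenvalues of $V'$ sum to at most $\|V'\|_{\rm HS}^2$. Hence
$$|\det T_+'\,\det T_-'|=|\det(I-s^2V'^2)|\ge\tfrac34.$$
The Gaussian density $\varphi$ satisfies $\varphi(T_+x)\varphi(T_-x)\ge e^{-1}\varphi(x)^2$. A change of variables and the AM–GM inequality give
$$
\mu(T_+A_t)+\mu(T_-A_t)\ge\sqrt{3/e}\;\mu(A_t)\ge\mu(A_t). \tag{11}
$$

*Disjointness.* Let $H(y)$ be the Euclidean distance from $y$ to the opposite class. For $x\in A_t$, (10) shows that $T_\pm(x)$ is at distance between $s-3t$ and $s+3t$ from the hyperplane $\{\lambda_x=0\}$. In the Euclidean ball of radius $3s$ around $x$, condition (1) fixes the label of every point at distance at least $2t$ from this hyperplane. Therefore $|H(T_\pm x)-20jt|\le5t$.

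These ranges are disjoint for different $j$. Summing (11) over $j$ gives
$$
J\mu(A_t)\le2\mu\{20Jt\le H\le45Jt\}.
$$
As $t$ runs over the dyadic scales, each value of $H$ is counted at most twice. Thus $\sum_t\mu(A_t)\le4/J\le Ct_0$. ∎

## E Extension to Several Classes

Consider scores $f_1,\dots,f_q$. Let $S$ be a set of points $x$ at which $f_k-f_l$ is $(\gamma,\eta)$-LAF for every $l\ne k$, where $k$ is the label of $x$. Apply Theorem 1 to each pair of classes. Outside the union of the exceptional sets, the class $k$ wins all its pairwise linear comparisons. Hence a one-versus-one linear classifier agrees with $f$ on $S$, except for a set of measure at most
$$4q^2d\,\exp\big(-c(1-\gamma)\eta/d^{a(p)}\big).$$
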